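# Starting values and the local change-point test in conditional heteroscedasticity models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio test of homogeneity for a GARCH model compares the fit on an interval with the fits on its two parts. We ask whether it matters that the volatility recursion is started anew on each part, as happens when the parts are fitted separately. Starting values are asymptotically irrelevant for estimation, but we show that they govern this test. For a stationary Gaussian GARCH(1,1) process, the supremum of the log-likelihood ratios over a trimmed range of change points grows like $\log n$, for constant, data-based and estimated starting values alike. For the usual starting values we find the limit law. After an explicit centering, the supremum becomes the exponential-average statistic of Andrews and Ploberger plus an independent Gumbel variable, and its maximizer becomes a random draw from the normalized profile likelihood. When the recursion starts at the sample variance, the growth is $\alpha\log n$ for Gaussian ARCH(1) and polynomial for Student innovations. In particular, the logarithmic term in the critical values of adaptive pointwise estimation cannot be removed if segments are fitted separately.

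## 1 Introduction

Volatility models are seldom stable over long periods, and many procedures look for stretches of data on which they are. The adaptive pointwise method of Čížek, Härdle and Spokoiny (2009) extends an interval into the past until a test of homogeneity rejects it. The test splits the interval at a point $\tau$, adds the fitted log-likelihoods of the two parts, subtracts that of the whole interval, and maximizes over $\tau$. The critical values in their Theorem 3.1 contain a multiple of the logarithm of the interval length. This term comes from a union bound over $\tau$. It looks like an artefact, because a trimmed supremum of likelihood ratios is stochastically bounded in regular models (Andrews, 1993).

For a GARCH model, however, the fitted log-likelihood of a part has two meanings. The volatility recursion can be *carried* across the split, or it can be *restarted* there. Asymptotic theory usually adopts the first convention; see Ling (2007), Bardet et al. (2012) and Richter et al. (2018). The second is forced on any estimation routine that sees only one part of the data. It is also natural when segments are modelled as independent, as in Davis et al. (2008). Čížek et al. (2009) do not say how the recursion is started, although their proofs use the additivity of the carried likelihood. The distinction seems harmless, since starting values are forgotten geometrically fast and do not affect the limit law of the estimator (Berkes et al., 2003; Francq and Zakoïan, 2004).

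We show that the two conventions give different tests. Let $T^\circ_{n,\tau}$ and $T_{n,\tau}$ be the carried and the restarted log-likelihood ratios for $n$ observations of a Gaussian GARCH(1,1) process. Our main result is that

$$
\max_\tau T_{n,\tau}-\log\Big(\frac1n\sum_\tau e^{T^\circ_{n,\tau}}\Big)-c_n
$$

converges to a standard Gumbel variable independent of the carried statistics. The centering $c_n\sim\log n$ is explicit. Thus the restarted test has asymptotic size one at every fixed critical value. Once recentered, it is a randomized version of the exponential-average test of Andrews and Ploberger (1994), both under the null hypothesis and under local alternatives.

The closest earlier result that we know is Lemma 1 of the preprint arXiv:2612.07424 (2026). For state-space models, it bounds the difference between carried and restarted log-likelihood ratios by $O_P(\log n)$, uniformly over break dates. We know of no earlier lower bound or limit law. The divergence found here is unrelated to the $\log\log n$ divergence of untrimmed statistics (Ling, 2007), because all our segments have length proportional to $n$.

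Several tools are borrowed. Changes of measure are a standard way to find tails of scan statistics (Siegmund and Yakir, 2000). Our blocking argument follows Leadbetter et al. (1983); see Hsing (1995) for the asymptotic independence of sums and maxima. That Gumbel noise turns maximization into sampling is classical (Yellott, 1977; Maddison et al., 2014). What is new is that restarting a GARCH recursion produces exactly such noise.

Section 2 defines the two statistics. Section 3 treats Gaussian GARCH(1,1) and draws the consequences for adaptive estimation. Section 4 covers ARCH(1) and heavy-tailed innovations. All proofs are in the Appendix.

## 2 Fitted likelihoods on subintervals

Consider the model

$$
Y_t=\sqrt{X_t}\,\varepsilon_t,\qquad X_t=\omega_0+\alpha_0Y_{t-1}^2+\beta_0X_{t-1},\qquad t\in\mathbb Z. \tag{2.1}
$$

The following assumptions hold throughout.

- The $\varepsilon_t$ are i.i.d. with $E\varepsilon_t=0$, $E\varepsilon_t^2=1$ and $1<E\varepsilon_t^4<\infty$.
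- The variables $A_t=\beta_0+\alpha_0\varepsilon_t^2$ satisfy $E\log A_t<0$, and $(Y_t)$ is the strictly stationary solution.
- The parameter $\theta=(\omega,\alpha,\beta)$ ranges over a compact set $\Theta\subset(0,\infty)\times[0,\infty)\times[0,1)$ with $\theta_0$ in its interior.

For ARCH(1), the coordinate $\beta$ is fixed at zero and deleted.

Let $\ell(y,v)=-\frac12(\log v+y^2/v)$. The *carried* log-likelihood of an interval $J=(i,j]$ is

$$
L_J(\theta)=\sum_{t\in J}\ell\{Y_t,X_t(\theta)\},\qquad X_t(\theta)=\sum_{k\ge0}\beta^k(\omega+\alpha Y_{t-1-k}^2).
$$

The recursion restarted after time $i$ at the value $x$ is given by $X^i_{i+1}=x$ and $X^i_{t+1}=\omega+\alpha Y_t^2+\beta X^i_t$. Hence

$$
X_t^i(\theta,x)-X_t(\theta)=\beta^{t-i-1}\{x-X_{i+1}(\theta)\}. \tag{2.2}
$$

A starting rule assigns to $J$ and $\theta$ a value $x_J(\theta)$, which may depend on the sample. The *restarted* log-likelihood is

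$$
\widetilde L_J(\theta)=\sum_{t\in J}\ell\{Y_t,X^i_t(\theta,x_J(\theta))\}.
$$

Let $\mathcal T_n$ be an interval of integers whose end points, divided by $n$, converge to those of $\Pi=[s_-,s_+]$, where $0<s_-<s_+<1$. Put

$$
T_{n,\tau}=\sup_\Theta\widetilde L_{(0,\tau]}+\sup_\Theta\widetilde L_{(\tau,n]}-\sup_\Theta\widetilde L_{(0,n]},\qquad T_n=\max_{\tau\in\mathcal T_n}T_{n,\tau}, \tag{2.3}
$$

and let $\hat\tau_n$ be a maximizer. Define $T^\circ_{n,\tau}$ in the same way with $L$ in place of $\widetilde L$. For Gaussian innovations the classical limit holds (see Lemma A.1):

$$
T^\circ_{n,\lfloor ns\rfloor}\Rightarrow W(s)=\frac{|B(s)-sB(1)|^2}{2s(1-s)},\qquad s\in\Pi, \tag{2.4}
$$

where $B$ is a standard Brownian motion of the same dimension as $\theta$.

We call a starting rule *admissible* if there are constants $0<\underline x\le\bar x$ and $0<\varrho<1$ such that, with probability tending to one,

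$$
\underline x\le x_J(\theta)\le\bar x_i:=\bar x\Big(1+\sum_{k\ge1}\varrho^kY_{i+k}^2\Big)
$$

for all $\theta\in\Theta$ and all intervals $J=(i,j]$ in (2.3). We call it *regular with limit $x_0$* if, in the same sense, also

$$
|x_J(\theta)-x_0|\le C|\theta-\theta_0|+n^{-\gamma}
$$

for some positive constants $x_0,C,\gamma$.

**Remark 2.1.** A constant, $\omega$ and $\omega/(1-\beta)$ are regular rules. If $\alpha_0+\beta_0<1$, so are the sample variance $v_J=|J|^{-1}\sum_{t\in J}Y_t^2$ and $\omega+(\alpha+\beta)v_J$, with limit $EY_0^2$. Replacing $v_J$ in the last expression by $Y_{i+1}^2$ or by an exponentially weighted backcast gives an admissible rule. So does maximizing the likelihood over $x\in[\underline x,\bar x]$.

## 3 The restarted test for Gaussian GARCH

In this section the model is GARCH(1,1) and the $\varepsilon_t$ are standard normal. By Kesten (1973) and Goldie (1991), see also Mikosch and Stărică (2000), there is a unique $\kappa>0$ with $EA_0^\kappa=1$, and

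$$
P(X_0>y)\sim C_Xy^{-\kappa},\qquad C_X=\frac{E\{(\omega_0+A_0X_0)^\kappa-(A_0X_0)^\kappa\}}{\kappa\,E(A_0^\kappa\log A_0)}\in(0,\infty). \tag{3.1}
$$

No restriction is placed on $\kappa$, so integrated GARCH is included. Put

$$
b=\log(1/\beta_0),\qquad \mu=1+E\log X_0-b/2,\qquad C_G=\kappa C_X\sqrt b\,e^{-\kappa\mu}.
$$

### 3.1 The gain from one restart

At the true parameter, a restart after time $\tau$ changes the log-likelihood by

$$
G_\tau(x)=\sum_{t>\tau}\big[\ell\{Y_t,X_t^\tau(\theta_0,x)\}-\ell(Y_t,X_t)\big]. \tag{3.2}
$$

This is the logarithm of a likelihood ratio against the true law. It is therefore negative on average, and $P\{G_\tau(x)>z\}\le e^{-z}$. The supremum in (2.3) depends on its upper tail, for which this bound turns out to be nearly attained.

**Theorem 3.1.** *For every $x>0$, as $z\to\infty$,*

$$
P\{G_0(x)>z\}\sim C_G\,z^{-1/2}\exp\big(-z-2\kappa\sqrt{bz}\big).
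$$

The right-hand side does not involve $x$. The following heuristic explains the exponent. After a burst of volatility of size $e^u$, the true recursion needs about $u/b$ steps to return to its usual level. Suppose that the returns have ordinary size during these steps. This has probability about $\exp\{-u^2/(4b)\}$, and a recursion that has forgotten the burst then gains about $u^2/(4b)$. The burst itself has probability of order $e^{-\kappa u}$.

### 3.2 Limit distribution

Define

$$
c_n=\log n-2\kappa\sqrt{b\log n}-\tfrac12\log\log n+2\kappa^2b+\log C_G .
$$

Since $\sqrt{c_n}=\sqrt{\log n}-\kappa\sqrt b+o(1)$, Theorem 3.1 gives

$$
nP\{G_0(x)>c_n+v\}\to e^{-v},\qquad v\in\mathbb R. \tag{3.3}
$$

Let $V=\frac12E\{\nabla\log X_0(\theta_0)\nabla\log X_0(\theta_0)^\top\}$ be the information matrix.

**Theorem 3.2.** *For every regular starting rule, jointly with (2.4),*

$$
\big(T_n-c_n,\ \hat\tau_n/n\big)\Rightarrow\Big(\log\int_\Pi e^{W(s)}ds+\mathcal G,\ U\Big).
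$$

*Here $P(\mathcal G\le v)=\exp(-e^{-v})$, and $\mathcal G$ is independent of $(W,U)$. Given $W$, the variable $U$ has density $e^{W(s)}/\int_\Pi e^W$ on $\Pi$.*

*Suppose instead that $\theta_0$ is replaced in (2.1) by $\theta_0+h/\sqrt n$ for $t>\lfloor ns_0\rfloor$, where $0<s_0<1$. Then the same statement holds with $B(s)+(s-s_0)^+V^{1/2}h$ in place of $B(s)$.*

The functional $\log\int_\Pi e^W$ is, up to an additive constant, the limit of the exponential-average likelihood ratio statistic of Andrews and Ploberger (1994). The functional $\sup_\Pi W$, which the test is meant to compute, has disappeared from the limit. Likewise, the estimated change point no longer maximizes the carried profile likelihood. It is sampled from it.

A more elaborate choice of the starting value does not remove the divergence.

**Theorem 3.3.** *For every admissible starting rule,*

$$
c_n-O_P(1)\le T_n\le\log n+O_P(\log\log n).
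$$

*In particular, $T_n/\log n\to1$ in probability, whatever the value of $\theta_0$.*

### 3.3 Consequences for the critical values

The adaptive procedure of Čížek et al. (2009) tests nested intervals $I_1,\dots,I_K$ of lengths $m_k=[m_0a^k]$, $a>1$, against critical values $\mathfrak z_k$. It selects the last interval $\hat I$ before the first rejection. Its default set of change points corresponds to $\Pi=[1-a^{-1},1-a^{-2}]$.

**Corollary 3.4.** *Let the data be homogeneous, and let the segments be fitted with an admissible starting rule.*

*(i) If $P(\hat I=I_K)$ stays bounded away from zero as $K\to\infty$, then $\mathfrak z_K\ge c_{m_K}-O(1)$.*

*(ii) If all critical values are at most $z$, then $|\hat I|=O_P\{\sqrt z\exp(z+2\kappa\sqrt{bz})\}$ as $z\to\infty$, uniformly in $K$.*

Thus a restarted procedure can accept long homogeneous intervals only if the term $a_2\log m_k$ in Theorem 3.1 of that paper is present, with $a_2\ge1$.

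## 4 ARCH models and heavy-tailed innovations

The constant one in Theorem 3.3 arises because a restart affects many observations. In ARCH(1) it affects only one, and the constant depends on the parameter.

**Theorem 4.1.** *Consider Gaussian ARCH(1) with $0<\alpha_0<1$ and a regular starting rule with limit $EY_0^2$. Then $T_n/\log n\to\alpha_0$ in probability.*

The simulated critical values in Table 1 of Čížek et al. (2009) increase with $\alpha$ even on the longest interval, although the limit (2.4) is free of parameters. Theorem 4.1 provides one mechanism for such an increase. We do not claim that it accounts for that table, whose calibration also involves an estimation loss.

With heavy tails, a restart can raise the fitted variance just before an outlier. For a regular rule with limit $x_0$, put

$$
\Gamma_t=\sup_{k\ge0}\beta_0^k(x_0-X_{t-k})^+,\qquad \Upsilon_t=\frac{\Gamma_t}{X_t+\Gamma_t},
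$$

with the convention $0^0=1$.

**Theorem 4.2.** *Consider ARCH(1) or GARCH(1,1) with $P(|\varepsilon_0|>y)\sim C_\varepsilon y^{-\nu}$, $\nu>4$, and a regular starting rule. Then for all $y>0$,*

$$
P\big(T_n\le y\,n^{2/\nu}\big)\to\exp\big\{-C_\varepsilon\,E(\Upsilon_0^{\nu/2})\,(2y)^{-\nu/2}\big\}.
$$

The limit is nondegenerate exactly when $P(X_0<x_0)>0$. This always holds for $x_0=EY_0^2$. In that case even logarithmic critical values, such as those obtained by simulating the restarted Gaussian statistic, reject a homogeneous Student GARCH process with probability tending to one. The carried statistic remains $O_P(1)$ under the same assumptions.

## 5 Conclusion

A starting value changes a fitted log-likelihood by a stochastically bounded amount, but a change-point test maximizes this amount over a number of restarts proportional to $n$. This alters the order of the statistic, its limit law and the meaning of its maximizer. The remedy is to run the recursion through the observations preceding each segment and to sum the likelihood over the segment only.

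Our results are asymptotic and concern first-order models. The centering $c_n$ is an expansion in $\sqrt{\log n}$ and is not proposed as a finite-sample calibration.

## Appendix: Proofs

The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. Let $d=\lceil\log^2n\rceil$. All variances below are at least some constant $\underline v>0$, and

$$
|\ell(y,v)-\ell(y,v')|\le C(1+y^2)|v-v'|,\qquad v,v'\ge\underline v. \tag{A.1}
$$

There is $\iota\in(0,1]$ with $EA_0^\iota<1$. Hence $X_t$, $Y_t^2$, $\sup_\Theta X_t(\theta)$ and $\bar x_t$ have finite moments of order $\iota$. For $t\le n$, they are all at most $n^C$ outside an event of probability $O(n^{-3})$.

By (2.2), (A.1) and Markov's inequality, the series (3.2) converges absolutely. Moreover, outside an event of probability $O(n^{-3})$, the terms more than $d$ steps after a restart change the log-likelihood by $O(n^{-2})$ in total. This holds uniformly in $0\le i\le n$, $\theta\in\Theta$ and $\underline x\le x\le n^C$. We call this the *truncation bound*.

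**Proof of Remark 2.1.** Only $v_J$ needs an argument. Choose $p\in(1,2]$ with $EA_0^p<1$, so that $EX_0^p<\infty$. The martingale differences $\eta_t=Y_t^2-X_t$ satisfy $\max_{j\le n}|\sum_{t=1}^j\eta_t|=O_P(n^{1/p})$ by the Burkholder and Doob inequalities. Also $\max_{t\le n+1}X_t=O_P(n^{1/p})$. With $x_0=EY_0^2$, sum the identity

$$
X_{t+1}-x_0=(\alpha_0+\beta_0)(X_t-x_0)+\alpha_0\eta_t
$$

over $J$. This gives $\max_J|v_J-x_0|=O_P(n^{1/p-1})$. ∎

### A.1 Reduction to the gains

Write $\ell_t(\theta)=\ell\{Y_t,X_t(\theta)\}$ and $\Lambda_J(\theta)=L_J(\theta)-L_J(\theta_0)$. The scores are $\xi_t=\frac12(\varepsilon_t^2-1)\nabla\log X_t(\theta_0)$. Put

$$
S_J=\sum_{t\in J}\xi_t,\qquad M_J=\frac{S_J^\top V^{-1}S_J}{2|J|},\qquad B_n(s)=n^{-1/2}V^{-1/2}S_{(0,ns]}.
$$

Define $W_n$ from $B_n$ as in (2.4). Then $W_n(\tau/n)=M_{(0,\tau]}+M_{(\tau,n]}-M_{(0,n]}$.

**Lemma A.1.** *The process $B_n$ converges weakly to a Brownian motion, which is standard for Gaussian innovations. Fix $\epsilon>0$. Uniformly over intervals $J\subset(0,n]$ with $|J|\ge\epsilon n$, over $\theta\in\Theta$ and over bounded $h$,*

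$$
\Lambda_J(\theta)\le O_P(1)-cn|\theta-\theta_0|^2,\qquad 
\Lambda_J\Big(\theta_0+\frac h{\sqrt n}\Big)=\frac{h^\top S_J}{\sqrt n}-\frac{|J|}{2n}h^\top Vh+o_P(1).
$$

*Consequently $\sup_\Theta\Lambda_J=M_J+o_P(1)$ and $T^\circ_{n,\tau}=W_n(\tau/n)+o_P(1)$, uniformly.*

*Proof.* We use three facts from the proofs of Theorems 2.1 and 2.2 of Francq and Zakoïan (2004):

- $E\{\ell_t(\theta)-\ell_t(\theta_0)\}\in[-\infty,0)$ for $\theta\ne\theta_0$.
- $\nabla\log X_t(\theta_0)$ has all moments, $V$ is positive definite, and $E\nabla^2\ell_t(\theta_0)=-V$.
- The third derivatives of $\ell_t$ have an integrable envelope near $\theta_0$.

The convergence of $B_n$ is the invariance principle for stationary ergodic square-integrable martingale differences.

The differences $\ell_t(\theta)-\ell_t(\theta_0)$ have the integrable upper bound $\frac12\{\log(X_t/\underline v)+\varepsilon_t^2\}$. By monotone convergence, each $\theta\neq\theta_0$ has a neighbourhood on which they are bounded above by an integrable stationary sequence with negative mean. Finitely many such neighbourhoods cover the complement in $\Theta$ of any open ball around $\theta_0$. The ergodic theorem holds uniformly over our intervals, by taking differences of partial sums. So w.h.p. $\Lambda_J\le-cn$ outside the ball.

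Inside a small enough ball, the same theorem gives $\nabla^2L_J\le-cn\,\mathrm{Id}$ w.h.p. On shrinking balls it gives $|J|^{-1}\nabla^2L_J\to-V$ uniformly. Since $\max_J|S_J|=O_P(\sqrt n)$, Taylor's formula completes the proof. ∎

**Lemma A.2.** *(i) For a regular rule with limit $x_0$,*

$$
\max_{\tau\in\mathcal T_n}\big|T_{n,\tau}^+-\{W_n(\tau/n)+G_\tau(x_0)\}^+\big|
$$

*is $o_P(1)$ for Gaussian innovations, and $o_P(n^{2/\nu})$ under the assumptions of Theorem 4.2.*

*(ii) For an admissible rule and Gaussian innovations, uniformly in $\tau\in\mathcal T_n$,*

$$
\inf_xG_\tau(x)^+-O_P(1)\le T^+_{n,\tau}\le\sup_xG_\tau(x)^++O_P(1),
$$

*where $x$ ranges over $[\underline x,\bar x_\tau]$.*

*Proof.* Put

$$
H_i(\theta,x)=\sum_{t=i+1}^{i+d}\big[\ell\{Y_t,X_t^i(\theta,x)\}-\ell(Y_t,X_t)\big].
$$

By the truncation bound, $H_i(\theta_0,x)=G_i(x)+o_P(1)$ uniformly. For $J=(i,j]$ it also gives

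$$
F_J:=\sup_\Theta\widetilde L_J-L_J(\theta_0)=\sup_{\theta\in\Theta}\big\{H_i(\theta,x_J(\theta))+\Lambda_{(i+d,j]}(\theta)\big\}+o_P(1). \tag{A.2}
$$

Note that $T_{n,\tau}=F_{(0,\tau]}+F_{(\tau,n]}-F_{(0,n]}$.

Let $R_n=\log^4n$ in the Gaussian case and $R_n=n^{2/\nu}\log^4n$ in the heavy-tailed case. W.h.p., $d\max_{t\le n}\{\log(X_t/\underline v)+\varepsilon_t^2\}\le R_n$. On this event,

$$
\frac12\sum_{t=i+1}^{i+d}\frac{Y_t^2}{X_t^i(\theta,x)}\le R_n-H_i(\theta,x). \tag{A.3}
$$

For $t\le i+d$, the variance $X_t^i$ is a polynomial in $(\theta,x)$ with nonnegative coefficients and degree at most $d$. Suppose that each coordinate of $(\theta',x')$ is within a factor $e^{\delta}$ of that of $(\theta,x)$, where $d\delta\le1$. Then the variances differ by a factor of at most $e^{d\delta}$. By (A.3), the corresponding values $H,H'$ satisfy

$$
H-H'\le\tfrac12d^2\delta+(e^{d\delta}-1)(R_n-H).
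$$

By symmetry,

$$
|H\vee(-2R_n)-H'\vee(-2R_n)|\le Cd^2R_n\delta. \tag{A.4}
$$

By (A.3), $H_i\le R_n$. Lemma A.1 then shows that w.h.p. the expression in braces in (A.2) is below $-R_n$ whenever $|\theta-\theta_0|>C\sqrt{R_n/n}$, for a large enough $C$.

For (i), apply (A.4) to the remaining $\theta$, with $(\theta',x')=(\theta_0,x_0)$ and $\delta=C(n^{-\gamma}+\sqrt{R_n/n})$. W.h.p. all the $\Lambda$ and $M$ terms are at most $R_n$. Also $M_{(i+d,j]}=M_J+o_P(1)$ uniformly, because $B_n$ has a continuous limit. Hence

$$
F_J\vee(-R_n)=\{G_i(x_0)+M_J\}\vee(-R_n)+O(d^2R_n\delta)+o_P(1).
$$

The error has the order claimed in (i). For $i=0$ the truncation at $-R_n$ is inactive w.h.p., and $G_0(x_0)$ cancels in $F_{(0,\tau]}-F_{(0,n]}$. This difference is $o_P(R_n)$ uniformly. So the truncation of $F_{(\tau,n]}$ does not affect positive parts, which proves (i).

For (ii), taking $\theta=\theta_0$ in (A.2) gives $F_J\ge\inf_xG_i(x)-o_P(1)$. Applying (A.4) with $\theta'=\theta_0$ and $x'=x$ gives $F_J\le\sup_xG_i(x)^++O_P(1)$. It remains to note that $\sup_x|G_0(x)|<\infty$ almost surely, by (A.1). ∎

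### A.2 Extremes of the gains

In this subsection the model is Gaussian GARCH(1,1). We drop the subscript of $\omega_0,\alpha_0,\beta_0$, fix $x>0$, and write $G_\tau=G_\tau(x)$. We first need a local version of (3.1).

**Lemma A.3.** *The variable $X_0$ has a bounded density $p$ with $y^{\kappa+1}p(y)\to\kappa C_X$ as $y\to\infty$.*

*Proof.* We have $X_2=\omega(1+\beta)+\beta^2X_0+\alpha(\beta Y_0^2+Y_1^2)$. Given $X_0$, the density of $(Y_0,Y_1)$ is at most $1/(2\pi\omega)$. A positive definite quadratic form maps planar Lebesgue measure to a multiple of Lebesgue measure on $(0,\infty)$. So a bounded density exists.

Let $f$ be the density of $A_0$. It is smooth on $(\beta,\infty)$ and decays exponentially, together with its derivative. Choose the version of $p$ for which

$$
p(\omega+y)=\int f(a)\,p(y/a)\,a^{-1}da,\qquad y>0.
$$

Using a smooth cutoff, write $f=f_1+f_2$ with $f_1,f_2\ge0$, where $f_1$ vanishes near $\beta$ and $f_2$ is supported in $[\beta,\beta+\delta]\subset(0,1)$. The number $\eta=\int f_2(a)a^\kappa da$ tends to zero with $\delta$.

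Put $\psi(a)=af_1(a)$. The contribution of $f_1$ to $y^{\kappa+1}p(\omega+y)$ is

$$
y^\kappa E\psi(y/X_0)=-\int\psi'(a)\,y^\kappa P(X_0>y/a)\,da\ \longrightarrow\ \kappa C_X(1-\eta),
$$

by (3.1), dominated convergence, integration by parts and $EA_0^\kappa=1$. Thus $g(y)=y^{\kappa+1}p(y)$ satisfies

$$
g(y)=\{1+o(1)\}\Big\{\kappa C_X(1-\eta)+\int f_2(a)\,a^\kappa\, g\Big(\frac{y-\omega}a\Big)da\Big\}.
$$

For large $y$, the argument of $g$ in the integral lies in $[y,y/\beta]$. Hence $g(y)\le C+2\eta\sup_{[y,y/\beta]}g$. Take $2\eta<\beta^{\kappa+1}$ and iterate $k$ times:

$$
g(y)\le \frac{C}{1-2\eta}+(2\eta)^k\|p\|_\infty(y/\beta^k)^{\kappa+1}.
$$

Letting $k\to\infty$ shows that $g$ is bounded. The relation for $g$ then gives $\limsup|g-\kappa C_X|\le\eta\limsup|g-\kappa C_X|$, so this upper limit is zero. ∎

**Proof of Theorem 3.1.**

*Step 1: change of measure.* Let $Z_t=X_t^0(\theta_0,x)$, $\zeta_t=Y_t/\sqrt{Z_t}$ and $D=X_1-x$. Then $X_t=Z_t+\beta^{t-1}D$ for $t\ge1$.

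Let $Q$ be the law under which $(Y_t)_{t\le0}$ is distributed as under $P$, while $\zeta_1,\zeta_2,\dots$ are i.i.d. standard normal and independent of this past. Under $Q$, the sequence $(Y_t,Z_t)_{t\ge1}$ is a GARCH process started at $x$ and independent of $D$.

The $j$th partial sum $G_0^{(j)}$ of (3.2) is the log-density of $Q$ with respect to $P$ on $\sigma(Y_t,t\le j)$. By (A.1), it has a finite limit under both laws. So the laws are equivalent and $dP=e^{-G_0}dQ$. With $\varphi(v)=e^{-v}\mathbf 1(v>0)$, every event $\mathcal A$ satisfies

$$
P(\mathcal A,\,G_0>z)=e^{-z}E_Q\{\mathbf 1_{\mathcal A}\,\varphi(G_0-z)\}. \tag{A.5}
$$

Explicitly,

$$
2G_0=\sum_{t\ge1}\Big\{\log(1+w_t)-\zeta_t^2\frac{w_t}{1+w_t}\Big\},\qquad w_t=\frac{\beta^{t-1}D}{Z_t}. \tag{A.6}
$$

On $\{D\le1\}$, both $|w_t|$ and $|w_t/(1+w_t)|=\beta^{t-1}|D|/X_t$ are at most $C\beta^t$. There $G_0\le C\sum\beta^t(1+\zeta_t^2)$, and this sum has an exponential moment under $Q$. Therefore

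$$
P(G_0>z,\,D\le1)\le Ce^{-(1+c)z}. \tag{A.7}
$$

*Step 2: dependence on $D$.* Let $\Phi(u)$ be the value of $G_0$ at $D=e^u$, for fixed $(\zeta_t)$. Then

$$
2\Phi'(u)=\sum_{t\ge1}\Big\{\frac{w_t}{1+w_t}-\zeta_t^2\frac{w_t}{(1+w_t)^2}\Big\}.
$$

Dropping the negative terms in (A.6) and using $Z_t\ge\underline v$ gives the deterministic bound

$$
\Phi(u)\le(u+C)^2/(4b),\qquad u\ge0. \tag{A.8}
$$

Let $\Xi=\sup_{t\ge1}t^{-1/4}(1+\zeta_t^2+|\log Z_t|)$. It has all moments under $Q$, because $\sup_tE_QZ_t^\iota<\infty$. For $u\ge1$ put $N=\lceil u/b\rceil$ and $\lambda=\Xi N^{1/4}$. Then $\lambda\ge1$ and $\lambda^2\le C\Xi^2\sqrt u$. We claim that, at $D=e^u$,

$$
\Big|2\Phi(u)-\sum_{t\le N}(\log w_t-\zeta_t^2)\Big|\le C\lambda^2,\qquad |2\Phi'(u)-N|\le C\lambda^2,\qquad \inf_{j\ge1}2G_0^{(j)}\ge u-C\lambda^2. \tag{A.9}
$$

For $t>N$ we have $w_t\le C\beta^{t-N}$. These indices contribute at most $\sum_{t>N}(1+\zeta_t^2)w_t\le C\lambda$ in absolute value to each series.

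For $t\le N$ we have $\log w_t\ge b(N-t)-\lambda$ and $1+\zeta_t^2\le\lambda$. The $t$th error in each of the first two inequalities is thus at most $C\lambda\min(1,e^\lambda\beta^{N-t})$. These errors sum to at most $C\lambda^2$.

For the third inequality, the first summand of (A.6) is at least $u-\lambda$. For $t\le N$, the $t$th summand is at least $\max\{b(N-t)-2\lambda,-\lambda\}$. So the negative parts sum to at most $C\lambda^2$, and (A.9) is proved.

Under $Q$, the difference between $Z_t$ and the stationary solution driven by the same $\zeta_t$ tends to zero almost surely. Hence $N^{-1}\sum_{t\le N}(\log Z_t+\zeta_t^2)\to E\log X_0+1$. Also

$$
\sum_{t\le N}\{u-b(t-1)\}=\frac{u^2}{2b}+\frac u2+O(1).
$$

Thus (A.9) yields, $Q$-almost surely as $u\to\infty$,

$$
\Phi(u)=\frac{(u-\mu)^2}{4b}+o(u),\qquad \Phi'(u)\sim\frac u{2b}. \tag{A.10}
$$

*Step 3: integration over $D$.* The law of $\log D$, restricted to $\{D>1\}$, has density $q(u)=e^up(x+e^u)$. By Lemma A.3, $q(u)\sim\kappa C_Xe^{-\kappa u}$. Put $u_z=2\sqrt{bz}$ and

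$$
\Psi_z=\frac{u_z}{2b}\,e^{\kappa u_z}\int_0^\infty\varphi\{\Phi(u)-z\}\,q(u)\,du .
$$

Fix a path satisfying (A.10). For large $z$, the set $\{u\ge0:\Phi(u)>z\}$ is a half-line on which $\Phi$ increases. The solution of $\Phi(u)=z+v$ is $u_{z+v}+\mu+o(1)$, uniformly in $v\ge0$. Substituting $v=\Phi(u)-z$ gives

$$
\Psi_z=\{1+o(1)\}\,\kappa C_Xe^{-\kappa\mu}\int_0^\infty e^{-v}\frac{u_z}{u_{z+v}}e^{-\kappa(u_{z+v}-u_z)}dv\ \longrightarrow\ \kappa C_Xe^{-\kappa\mu}.
$$

To dominate $\Psi_z$, note that by (A.8) its integrand vanishes for $u\le u_z-C$. Let $z$ exceed a large deterministic constant.

- If $\Xi\le u_z^{1/8}$, then (A.9) gives $\Phi'(u)\ge u_z/(4b)$ for all $u\ge u_z-C$. Hence $\Psi_z\le C$.
- If $\Xi>u_z^{1/8}$, the bound $\varphi\le1$ gives $\Psi_z\le Cu_z\le C\Xi^8$.

So $\Psi_z$ converges in $L^1(Q)$. By (A.5), (A.7) and the independence of $D$ and $(\zeta_t)$, uniformly over $\mathcal A\in\sigma(Y_1,Y_2,\dots)$,

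$$
P(\mathcal A,\,G_0>z)=C_G\,z^{-1/2}e^{-z-\kappa u_z}\{Q(\mathcal A)+o(1)\}. \tag{A.11}
$$

The theorem is the case of the sure event. ∎

Large gains do not occur in clusters.

**Lemma A.4.** *If $z\to\infty$ and $\log r=o(\sqrt z)$, then $P(\max_{1\le\tau\le r}G_\tau>z)\sim rP(G_0>z)$.*

*Proof.* Decompose the event according to the last exceedance. By stationarity, it suffices to show that $P(\max_{1\le j\le r}G_j>z\mid G_0>z)\to0$. Write

$$
G_j=\widetilde G_j+G_0-G_0^{(j)},\qquad \widetilde G_j=\sum_{t>j}\big[\ell\{Y_t,X_t^j(\theta_0,x)\}-\ell(Y_t,Z_t)\big].
$$

The variable $\widetilde G_j$ depends only on $Y_1,Y_2,\dots$. By Fatou's lemma, $E_Qe^{\widetilde G_j}\le1$. Hence $Q(\max_{j\le r}\widetilde G_j>u_z/8)\le re^{-u_z/8}\to0$.

By (A.11), (A.7) and Theorem 3.1, each of the following events has conditional probability tending to one, given $G_0>z$:

$$
\max_{j\le r}\widetilde G_j\le u_z/8,\qquad \Xi\le u_z^{1/8},\qquad D>1,\qquad G_0\le z+u_z/8 .
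$$

When they hold and $G_0>z$, (A.8) gives $\log D\ge u_z-C$. For large $z$, (A.9) then gives $G_0^{(j)}\ge u_z/4$ for all $j\ge1$. Thus $G_j\le z$ for $1\le j\le r$. ∎

**Lemma A.5.** *Partition $\Pi$ into finitely many nondegenerate intervals $\Pi_l$, and partition $\mathcal T_n$ correspondingly into intervals $\mathcal T_{n,l}$. Then*

$$
\Big(B_n,\ \big(\max_{\tau\in\mathcal T_{n,l}}G_\tau-c_n\big)_l\Big)\Rightarrow\big(B,\ (\log|\Pi_l|+\mathcal G_l)_l\big),
$$

*where the $\mathcal G_l$ are i.i.d. standard Gumbel and independent of $B$.*

*Proof.* We first pass to variables with a finite range of dependence. Start the recursion $X'_{t+1}=\omega+A_tX'_t$ from $X'_{\tau-d}=\omega$. For $t>\tau$ we have $E|X_t-X'_t|^\iota\le Ce^{-cd}$. Let $G'_\tau$ be the sum of the first $d$ terms of (3.2), computed from $X'_t$ and $Y'_t=\sqrt{X'_t}\,\varepsilon_t$. It depends only on the $\varepsilon_t$ with $|t-\tau|\le d$.

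Outside an event of probability $O(n^{-3})$, all the $X_t$ and $\varepsilon_t^2$ involved are at most $n^C$, and all $|X_t-X_t'|$ are at most $e^{-cd}$. Together with (A.1) and the truncation bound, this gives

$$
P(|G_\tau-G'_\tau|>1/n)=O(n^{-3}). \tag{A.12}
$$

Let $\xi'_t=E(\xi_t\mid\varepsilon_{t-d},\dots,\varepsilon_t)$. The differences $\xi_t-\xi'_t$ are martingale differences whose variance tends to zero. By Doob's inequality, replacing $\xi_t$ by $\xi'_t$ changes $B_n$ by $o_P(1)$ uniformly.

Cut $(0,n]$ into blocks of length $r=d^2$, separated by gaps of length $2d$. Discard the gaps, an incomplete last block, and the blocks containing an end point of some $\mathcal T_{n,l}$. This removes $o(n)$ indices. They contribute $o_P(1)$ to $B_n$, and by (3.3) w.h.p. they contain no exceedance of a level $c_n+v$.

Fix levels $v_l$ and a linear combination of finitely many values of $B_n$. Let $\Delta_j$ be the contribution of block $j$ to this combination, computed with $\xi'_t$. If block $j$ lies in $\mathcal T_{n,l}$, let $\mathcal A_j$ be the event that $G'_\tau>c_n+v_l$ somewhere in the block. Otherwise let $\mathcal A_j$ be empty. The pairs $(\Delta_j,\mathbf 1_{\mathcal A_j})$ are independent.

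For blocks in $\mathcal T_{n,l}$, Lemma A.4, (3.3) and (A.12) give $P(\mathcal A_j)\sim re^{-v_l}/n$. By Hölder's inequality,

$$
E\big(|\Delta_j|\mathbf 1_{\mathcal A_j}\big)\le\|\Delta_j\|_3\,P(\mathcal A_j)^{2/3}\le Crn^{-1/2}(r/n)^{2/3}=o(r/n).
$$

Also $E|\Delta_j|\to0$. Therefore, uniformly in $j$,

$$
E\big(e^{\mathrm i\Delta_j}\mathbf 1_{\mathcal A_j^c}\big)=Ee^{\mathrm i\Delta_j}\,\{1-P(\mathcal A_j)\}+o(r/n).
$$

Multiply over the at most $n/r$ blocks. The product of the factors $Ee^{\mathrm i\Delta_j}$ converges to the Gaussian characteristic function given by Lemma A.1. The product of the factors $1-P(\mathcal A_j)$ converges to $\exp(-\sum_l|\Pi_l|e^{-v_l})$. Since $B_n$ is tight, the lemma follows. ∎

### A.3 Proofs of the remaining results

**Proof of Theorem 3.2.** For any constants $w_l$,

$$
P\big\{\max_l(w_l+\log|\Pi_l|+\mathcal G_l)\le v\big\}=\exp\Big(-e^{-v}\sum_l|\Pi_l|e^{w_l}\Big). \tag{A.13}
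$$

Split $\Pi$ at an interior point $s$ into $\Pi'$ and $\Pi''$, and take a partition that refines this split. Replace $W_n$ by a step function on the partition. This changes any maximum of $W_n(\tau/n)+G_\tau(x_0)$ by at most the largest oscillation of $W_n$ over a cell. That oscillation tends to zero in probability when first $n\to\infty$ and then the mesh tends to zero.

By Lemma A.5 and (A.13), the maxima of $W_n(\tau/n)+G_\tau(x_0)-c_n$ over the two parts therefore converge, jointly with $B_n$, to

$$
\log\int_{\Pi'}e^W+\mathcal G'\qquad\text{and}\qquad\log\int_{\Pi''}e^W+\mathcal G''.
$$

Here $\mathcal G'$ and $\mathcal G''$ are standard Gumbel, and $B,\mathcal G',\mathcal G''$ are independent. Since $c_n\to\infty$, Lemma A.2(i) transfers this limit to the maxima of $T_{n,\tau}-c_n$. Given $B$, the probability that the first limit exceeds the second and is at most $v$ equals

$$
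\frac{\int_{\Pi'}e^W}{\int_\Pi e^W}\,\exp\Big(-e^{-v}\int_\Pi e^W\Big).
$$

As $s$ and $v$ are arbitrary, this proves the first assertion.

For the second, let $\tau_0=\lfloor ns_0\rfloor$ and $\theta_n=\theta_0+h/\sqrt n$. Under the alternative, the conditional variance at $t>\tau_0$ is the following function of the past:

$$
X_t(\theta_n)+\beta_n^{\,t-\tau_0}\{X_{\tau_0}(\theta_0)-X_{\tau_0}(\theta_n)\}.
$$

The difference in braces is $o_P(1)$ under the null hypothesis, by stationarity and continuity. By (A.1) and Lemma A.1, the log-density of the alternative with respect to the null law is

$$
\Lambda_{(\tau_0,n]}(\theta_n)+o_P(1)=h^\top V^{1/2}\{B_n(1)-B_n(s_0)\}-\tfrac12(1-s_0)h^\top Vh+o_P(1).
$$

By Le Cam's third lemma, the joint limit under the alternative is the null limit reweighted by the exponential of the limit of this expression. The weight depends only on $B$. It gives $B$ the stated drift and leaves all conditional laws given $B$ unchanged. ∎

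**Proof of Theorem 3.3.** For the upper bound, cover $[\underline x,n^C]$ by a grid whose logarithms have mesh $1/(d^2R_n)$. It has $O(\log^9n)$ points. By (A.4) and the truncation bound, $\sup_xG_\tau(x)^+$ exceeds its maximum over the grid by at most $O_P(1)$, uniformly in $\tau$. Now use $P\{G_\tau(x)>z\}\le e^{-z}$, a union bound and Lemma A.2(ii). They give $T_n\le\log n+9\log\log n+O_P(1)$.

For the lower bound, (A.1) gives

$$
\sup_{\underline x\le x\le\bar x_\tau}|G_\tau(x)-G_\tau(\underline x)|\le\Omega_\tau:=C\bar x_\tau\sum_{k\ge1}\beta_0^k(1+Y_{\tau+k}^2).
$$

The variable $\Omega_0$ depends only on $Y_1,Y_2,\dots$ and is finite $Q$-almost surely, where $Q$ is built with $x=\underline x$. By (A.11) and (3.3),

$$
\limsup_nP\{G_\tau(\underline x)>c_n-v\text{ and }\Omega_\tau>y\text{ for some }\tau\in\mathcal T_n\}\le e^v\,Q(\Omega_0>y).
$$

By Lemma A.5, $P\{\max_\tau G_\tau(\underline x)\le c_n-v\}\to\exp(-|\Pi|e^v)$. Choosing first $v$ and then $y$ large shows that $\max_\tau\inf_xG_\tau(x)\ge c_n-O_P(1)$. Lemma A.2(ii) completes the proof. ∎

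**Proof of Corollary 3.4.** Acceptance of $I_k$ requires a statistic distributed as $T_{m_k}$ to be at most $\mathfrak z_k$. Part (i) thus follows from Theorem 3.3.

For (ii), fix $v$ and let $n$ be the first grid length not smaller than $e^v/P(G_0>z)$. By Theorem 3.1 and (3.3), $c_n\ge z+v+o(1)$. Hence

$$
P(|\hat I|\ge n)\le P\{T_n-c_n\le-v+o(1)\}.
$$

By Theorem 3.3, the upper limit of the right-hand side tends to zero as $v\to\infty$. ∎

**Proof of Theorem 4.1.** By Lemma A.2(i), it suffices to treat $\max_\tau G_\tau(x_0)$, where $x_0=\omega_0/(1-\alpha_0)$. Put $w=X_{\tau+1}/x_0$, so that $w\ge1-\alpha_0$. Then

$$
2G_\tau(x_0)=\log w+(1-w)\varepsilon_{\tau+1}^2 .
$$

For $1<s<1/\alpha_0$ we have $1-s+sw\ge cw$. Hence

$$
E\{e^{sG_\tau(x_0)}\mid w\}=w^{s/2}(1-s+sw)^{-1/2}\le Cw^{(s-1)/2}.
$$

Let $\kappa>0$ solve $E(\alpha_0\varepsilon_0^2)^\kappa=1$, so that $X_0$ has all positive moments of order below $\kappa$. Log-convexity of moments gives

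$$
1/\alpha_0=(E|\varepsilon_0|^{2\kappa})^{1/\kappa}\le E|\varepsilon_0|^{2\kappa+2}/E|\varepsilon_0|^{2\kappa}=2\kappa+1 .
$$

Thus $(s-1)/2<\kappa$ and $Ee^{sG_\tau(x_0)}<\infty$. A union bound gives $\max_\tau G_\tau(x_0)\le s^{-1}\log n+O_P(1)$, and $s$ may be taken arbitrarily close to $1/\alpha_0$.

Conversely, fix $\delta\in(0,\alpha_0)$. The event $w\le1-\alpha_0+\delta$ has positive probability. By ergodicity, w.h.p. it occurs for at least $cn$ points $\tau\in\mathcal T_n$. The innovations that follow its successive occurrences are i.i.d. standard normal. So the largest square among the first $\lfloor cn\rfloor$ of them is $\{2+o_P(1)\}\log n$. Therefore $\max_\tau G_\tau(x_0)\ge\{\alpha_0-\delta+o_P(1)\}\log n$. ∎

**Proof of Theorem 4.2.** By Lemmas A.1 and A.2(i), $T_n^+=\max_\tau G_\tau(x_0)^++o_P(n^{2/\nu})$. By the truncation bound, uniformly in $\tau$,

$$
2G_\tau(x_0)=\sum_{t=\tau+1}^{\tau+d}\varepsilon_t^2\Big\{1-\frac{X_t}{X_t^\tau(\theta_0,x_0)}\Big\}+O_P(d\log n).
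$$

By (2.2), the coefficients in braces are all nonpositive if $X_{\tau+1}\ge x_0$. Otherwise they all lie in $[0,1]$.

The probability that two of the $\varepsilon_t^2$, $1\le t\le n$, within distance $d$ of each other both exceed $n^{3/(2\nu)}$ is $O(dn^{-1/2})$. So w.h.p. the positive part of each sum differs from that of its largest term by at most $dn^{3/(2\nu)}$.

Now interchange the maxima over $\tau$ and $t$. For $t\in\mathcal T_n$ farther than $d$ from its ends, the largest positive part of the coefficient of $\varepsilon_t^2$ is $\Upsilon_t+O(\beta_0^d)$, by (2.2). The $O(d)$ indices near the ends contribute $O_P(d^{2/\nu})$. Hence

$$
T_n^+=\tfrac12\max_{t\in\mathcal T_n}\Upsilon_t\varepsilon_t^2+o_P(n^{2/\nu}).
$$

Let $\mathcal A_t=\{\Upsilon_t\varepsilon_t^2>2yn^{2/\nu}\}$, and let $p_t$ be its conditional probability given the past. Since $\Upsilon_t\in[0,1]$ is predictable,

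$$
p_t=\{1+o(1)\}\,C_\varepsilon\Upsilon_t^{\nu/2}(2y)^{-\nu/2}/n
$$

uniformly. By the ergodic theorem, $\prod_{t\in\mathcal T_n}(1-p_t)$ converges in probability to the limit stated in the theorem. This product is also bounded away from zero. Finally,

$$
E\prod_{t\in\mathcal T_n}\frac{\mathbf 1_{\mathcal A_t^c}}{1-p_t}=1
$$

by successive conditioning. So $P(\bigcap_t\mathcal A_t^c)$ has the same limit, which is continuous in $y>0$. ∎
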